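# HYPERPRIORS ON THE BASE MEASURE OF A DIRICHLET MIXTURE: EXACT MOMENT CONDITIONS FOR POSTERIOR CONSISTENCY

Claude

*Autonomous unpublished manuscript*

Consider a Dirichlet location mixture of normals on the line, with fixed precision, an inverse gamma prior on the common variance, and a normal base measure whose mean has a sub-Gaussian hyperprior. We show how the hyperprior on the scale $\tau$ of the base measure governs consistency. If its tail is of order $\exp(-\tau^a)$, $0<a<\infty$, the posterior is $L_1$-consistent at every density with a finite absolute moment of order $2a/(a+2)$, and no weaker moment condition suffices. If its tail is polynomial, any moment of positive order is enough, and the boundary is half-exponential: for continuous $\psi$ with $\psi(y)/y^3$ nondecreasing, integrability of $\psi(\log|x|)$ at infinity guarantees consistency if and only if $\psi(K\psi(y))\ge e^y\psi(y)^{1/2}$ for some $K$ and all large $y$. When this inequality fails, no choice of a normal base measure, hierarchical or data dependent, restores the guarantee.

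*AMS subject classifications.* Primary 62G07, 62G20.

*Key words and phrases.* Dirichlet process, half-exponential function, heavy tails, hierarchical prior, posterior consistency.

## 1. Introduction

In applications of Dirichlet mixtures the base measure is seldom specified completely. Following Antoniak (1974), West, Müller and Escobar (1994) and Escobar and West (1995), its parameters are given a hyperprior. For location mixtures of normals this leads to the model

$$(m,\tau)\sim\rho,\qquad P\mid m,\tau\sim \mathrm{DP}\big(M\cdot N(m,\tau^2)\big),\qquad X_i\mid h,P\ \overset{\text{i.i.d.}}{\sim}\ \phi_h*P .$$

Here $\phi_h$ is the $N(0,h^2)$ density, $M>0$ is fixed, and $h^2$ has an independent inverse gamma prior. The hyperprior is meant to protect against a badly chosen base measure. We ask how much protection it gives.

Ghosal, Ghosh and Ramamoorthi (1999) proved consistency of Dirichlet mixtures by combining the Kullback–Leibler (K–L) support condition of Schwartz (1965) with an entropy bound. Their last section treats hyperpriors, and obtains strong consistency when the prior on $\tau$ has compact support. Their conditions were weakened by Lijoi, Prünster and Walker (2005) and by Wu and Ghosal (2008). Tokdar (2006) reached heavy-tailed densities by using heavy-tailed base measures. Donnet, Rivoirard, Rousseau and Scricciolo (2018) allowed data-dependent hyperparameters for light-tailed densities. Most recently, Bariletto and Walker (2026) showed that, with an inverse gamma prior on $h^2$ and any prior on $P$, K–L support and a logarithmic moment imply strong consistency.

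K–L support cannot answer our question. In the model above, a density with infinite variance is at infinite K–L divergence from almost every density drawn from the prior, whatever $\rho$ may be (Remark 2). Yet consistency at such densities may hold, and it depends sharply on $\rho$. For $m$ normal and independent of $\tau$, our results for some usual priors on a scale parameter [see Gelman (2006)] are as follows. Nothing is assumed of the true density except the stated moment.

| Hyperprior | Sufficient for $L_1$-consistency | Sharpness |
|---|---|---|
| $\tau$ fixed or bounded | $EX^2<\infty$ | necessary up to a logarithmic factor |
| $\tau$ half-normal | $E\lvert X\rvert<\infty$ | no weaker moment suffices |
| $\tau$ exponential | $E\lvert X\rvert^{2/3}<\infty$ | no weaker moment suffices |
| $\tau^2$ inverse gamma, or $\tau$ half-Cauchy | $E\lvert X\rvert^{\delta}<\infty$ for some $\delta>0$ | exact boundary in Theorem 3 |

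Thus every fixed normal base measure gives an inconsistent posterior at the Cauchy density, while the usual mixture of these priors gives a consistent one.

In the last row the prior predictive density has polynomial tails, so one might expect a logarithmic moment to be the boundary. In fact all logarithmic moments together do not suffice. The boundary is essentially a solution of $\psi(\psi(y))=e^y$, the equation studied by Kneser (1950).

The heuristic reason is the following. One observation of size $e^L$ drives $\tau$ to about $e^L$. Every cluster then costs a factor $e^{-L}$. This is the effect of a diffuse prior noted by Bartlett (1957) and, for mixtures, by Richardson and Green (1997). If more than a fraction $1/L$ of the sample is thinly scattered, it pays to merge those observations by enlarging $h$, and the whole estimate is lost. When $E\psi(\log|X|)$ is finite, $L$ may be about $\psi^{-1}(n)$ and the scattered fraction about $1/\psi(\log n)$. These balance when $\psi(\psi(\log n))=n$.

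Section 2 gives a consistency theorem in which K–L support is replaced by a comparison with the maximized likelihood. Section 3 collects bounds on the marginal likelihood. Light-tailed and heavy-tailed hyperpriors are treated in Sections 4 and 5, and extensions in Section 6. Four lemmas are proved in the Appendix.

## 2. A consistency theorem

Let $\mathbf X=(X_1,\dots,X_n)$ be a sample from a density $f_0$ on $\mathbb R$, and let $\|\cdot\|$ be the $L_1$-norm. Write $f_{h,P}=\phi_h*P$, and let $\mathscr F_h$ be the set of all such densities for a given $h$. This set is convex and grows as $h$ decreases. The prior $\mu$ of $h$ has density

$$\mu(h)\propto h^{-2a_0-1}\exp(-b_0/h^2),\qquad a_0,b_0>0 .$$

The letters $c,C$ denote positive constants whose values may change.

**DEFINITION 1.** The posterior is *weakly* (*strongly*) *consistent* at $f_0$ if, almost surely, $\Pi(U\mid\mathbf X)\to1$ for every weak ($L_1$-) neighborhood $U$ of $f_0$.

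All our negative results use one observation. Let $0\le\chi\le1$ be continuous and compactly supported, with $\int\chi f_0>1/2$. Since $f_{h,P}\le1/h$, the weak neighborhood $\{f:\int\chi f>1/2\}$ contains $f_{h,P}$ only if $h\le2\int\chi$. Hence *weak consistency requires that $\Pi(h\le H\mid\mathbf X)\to1$ for some $H\ge1$.*

In this section $P$ has an arbitrary prior $\Pi$, independent of $h$. Put

$$Z_n(h)=\int\prod_{i=1}^nf_{h,P}(X_i)\,\Pi(dP),\qquad Z_n=\int Z_n(h)\,\mu(dh),\qquad \hat Z_n(h)=\sup_{f\in\mathscr F_h}\prod_{i=1}^nf(X_i),$$

and let $h_n=n^{-3/5}$. We have $Z_n(2h)\ge2^{-n}Z_n(h)$ and

$$\mu(h)=2^{2a_0+1}\exp\{-3b_0/(4h^2)\}\,\mu(2h).\tag{1}$$

Therefore, for every sample and every prior on $P$,

$$\Pi(h<h_n\mid\mathbf X)\le4^{a_0}2^n\exp(-3b_0n^{6/5}/4)\to0.\tag{2}$$

The following lemma says that the likelihood of a poor density is raised exponentially by mixing it with a good one. Pfanzagl (1988) used such mixing to study maximum likelihood in convex models.

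**LEMMA 1.** *For every density $f_0$ and $0<\varepsilon\le2$ there are $\gamma,\eta,\beta\in(0,1)$ such that, almost surely, for all large $n$,*

$$\prod_{i=1}^n\{(1-\gamma)f+\gamma g\}(X_i)\ge e^{\beta n}\prod_{i=1}^nf(X_i)$$

*for all $f,g\in\mathscr F_{h_n}$ with $\|f-f_0\|\ge\varepsilon$ and $\|g-f_0\|\le\eta$.*

The proof is in the Appendix. Given $\varepsilon$, we fix $h_0\le1$ such that $\|\phi_h*f_0-f_0\|\le\eta/2$ for all $h\le h_0$.

**THEOREM 1.** *Let $f_0$ be any density. Outside a null set that does not depend on the prior of $P$, we have $\Pi(\|f_{h,P}-f_0\|\ge\varepsilon\mid\mathbf X)\to0$ for every $\varepsilon>0$ along every sequence of sample sizes on which*

$$\sup_{h_n\le h\le1}\log\{\hat Z_n(h)/Z_n(h)\}=o(n).\tag{3}$$

**PROOF.** It suffices to consider rational $\varepsilon$ and, by (2), $h\ge h_n$. If $\|f_{h,P}-f_0\|\ge\varepsilon$, Lemma 1 with $g=\phi_{h\wedge h_0}*f_0$ bounds the likelihood of $f_{h,P}$ by $e^{-\beta n}\hat Z_n(h\wedge h_0)$. Since $\hat Z_n$ is nonincreasing,

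$$\int_{h_n}^\infty\hat Z_n(h\wedge h_0)\,\mu(dh)\le\Big(1+\frac1{\mu[h_0/2,h_0]}\Big)\int_{h_n}^{h_0}\hat Z_n(h)\,\mu(dh)\le e^{o(n)}Z_n .$$

The posterior probability in question is thus at most $e^{-\beta n+o(n)}+o(1)$. □

## 3. Hierarchical mixtures: the marginal likelihood

We return to the model of the Introduction. Write $\xi=(m,\tau)$ and $\alpha_\xi=N(m,\tau^2)$, and let $D_\xi$ be the Dirichlet process with parameter $M\alpha_\xi$. For a constant $b>1$, which may depend on $\rho$, let

$$R_t=\{\xi:\ |m|\le bt,\ t/b\le\tau\le bt\},\qquad t\ge1 .$$

If $\xi\in R_t$ and $B$ is an interval of length $|B|\le1$ containing $z$, then

$$\alpha_\xi(B)\ge c|B|\,t^{-1}\exp(-Cz^2/t^2).\tag{4}$$

**DEFINITION 2.** Suppose that $\rho\{|m|>t\}\le Ce^{-ct^2}$ for $t\ge1$. We say that $\rho$ is

- *heavy-tailed* if $\rho(R_t)\ge ct^{-C}$ for $t\ge1$;
- *of order* $a\in(0,\infty)$ if $\rho(R_t)\ge c\exp(-Ct^a)$ and $\rho\{\tau>t\}\le C\exp(-ct^a)$ for $t\ge1$;
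- *of order* $\infty$ if $\tau$ is bounded, in which case $b$ is taken so large that $\rho(R_1)>0$.

For $I\subset\{1,\dots,n\}$ let $Z_I(h,\xi)=\int\prod_{i\in I}f_{h,P}(X_i)\,D_\xi(dP)$. For the full sample we write $Z_n(h,\xi)$, so that $Z_n(h)=\int Z_n(h,\xi)\rho(d\xi)$. Let $X_n^*=\max_{i\le n}|X_i|$.

We begin with upper bounds. By Lo (1984), $Z_I(h,\xi)=\sum_{\mathscr C}w(\mathscr C)g_{\mathscr C}(h,\xi)$, a sum over the partitions $\mathscr C$ of $I$. With $(M)_k=M(M+1)\cdots(M+k-1)$, the weights

$$w(\mathscr C)=\frac1{(M)_{|I|}}\prod_{J\in\mathscr C}M(|J|-1)!$$

sum to 1, and

$$g_{\mathscr C}(h,\xi)=e^{-V(\mathscr C)/(2h^2)}\prod_{J\in\mathscr C}(2\pi h^2)^{-(|J|-1)/2}|J|^{-1/2}\,\phi_{\sigma_J}(\bar X_J-m).\tag{5}$$

Here $\bar X_J$ is the mean of block $J$, $V(\mathscr C)$ is the within-block sum of squares, and $\sigma_J^2=\tau^2+h^2/|J|$.

As a function of the data, $g_{\mathscr C}$ is a normal density. Its covariance matrix dominates $h^2$ times the identity and has diagonal entries $h^2+\tau^2$. Hence

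$$Z_I(h,\xi)\le h^{-|I|}\exp\Big\{-\frac{\max_{i\in I}(X_i-m)^2}{2(h^2+\tau^2)}\Big\},\qquad\text{where}\quad\int h^{-|I|}\mu(dh)\le e^{Cn\log n}.\tag{6}$$

For $h\le h'$, formula (5) also gives

$$g_{\mathscr C}(h',\xi)\ge(h/h')^{|I|}\exp\{V(\mathscr C)(h^{-2}-h'^{-2})/2\}\,g_{\mathscr C}(h,\xi).\tag{7}$$

If $f_0\le1$, then $EZ_I(h,\xi)\le1$. So, for any nonrandom finite measure $\tilde\rho$, Markov's inequality shows that with probability at least $1-(2/e)^n$,

$$\iint Z_I(h,\xi)\,\tilde\rho(d\xi)\,\mu(dh)\le e^n\int d\tilde\rho\qquad\text{for all }I.\tag{8}$$

Given $H\ge1$, call a partition *tight* if $V(\mathscr C)\le4H^2n$. Two observations in the same block of a tight partition are less than $3H\sqrt n$ apart.

**LEMMA 2.** *For every sample and every $\xi$, $\ \Pi(h\le H,\ \mathscr C\text{ is not tight}\mid\mathbf X,\xi)\le4^{a_0}2^{-n}$.*

**PROOF.** On this event (7) gives $g_{\mathscr C}(2h,\xi)\ge2^{-n}e^{3n/2}g_{\mathscr C}(h,\xi)\ge2^ng_{\mathscr C}(h,\xi)$. Integrate over $h$ using (1), and sum over $\mathscr C$. □

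The lower bounds come from the next two lemmas, both proved in the Appendix.

**LEMMA 3.** *Let $n\ge2$ and $1\le k\le n$. Let $q_0,\dots,q_k\ge0$ have sum at most 1, and let $B_1,\dots,B_k$ be intervals. Suppose that a measurable $\Lambda\ge0$ satisfies*

$$\prod_{i=1}^n\Big\{q_0f_{h,P}(X_i)+\sum_{j=1}^kq_j\phi_h(X_i-\theta_j)\Big\}\ge\Lambda(P)$$

*for all $P$ and all $\theta_j\in B_j$. Then, with $C$ depending only on $M$,*

$$Z_n(h,\xi)\ge n^{-Ck}\prod_{j=1}^k\alpha_\xi(B_j)\int\Lambda\,dD_\xi .$$

**LEMMA 4.** *Let $N_n=n^{4/5}+\#\{i:|X_i|>n^{1/5}\}$ and $U_n=\sum_iX_i^2\,1\{X_i^2>\log n\}$. For all large $n$, all samples, and all $h\in[h_n,1]$, $t\ge1$ and $\xi\in R_t$,*

$$\log\frac{\hat Z_n(h)}{Z_n(h,\xi)}\le C\Big\{\frac n{\sqrt{\log n}}+N_n(\log n)^{3/2}\log(nt)+\frac{U_n}{t^2}\Big\}.$$

One case of Lemma 3 is used repeatedly. Let $S$ be a finite set of integers containing 0, and let $d(x,S)$ be the distance from $x$ to $S$. The weights $u_z=(1+|z|)^{-2}/3$ have sum less than 1. The point of $S$ nearest to $x$ has modulus at most $2|x|$, so for $\theta_z\in[z,z+1]$,

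$$\sum_{z\in S}u_z\phi_h(x-\theta_z)\ge\frac{\phi_h(d(x,S)+1)}{3(1+2|x|)^2}.\tag{9}$$

For $s\ge1$ define

$$\Delta_I(S,s)=\sum_{i\in I}\{\log(2s)+\log(1+|X_i|)+d(X_i,S)^2/s^2\}.$$

Since $\mu[s,2s]\ge cs^{-2a_0}$, Lemma 3 with $q_0=0$ gives, when $|I|\ge\max(2,|S|)$,

$$\log\int_s^{2s}Z_I(h,\xi)\,\mu(dh)\ge\sum_{z\in S}\log\alpha_\xi[z,z+1]-C\{|S|\log n+\Delta_I(S,s)\}.\tag{10}$$

## 4. Hierarchical mixtures: light-tailed hyperpriors

**THEOREM 2.** *Let $\rho$ be of order $a\in(0,\infty]$, and let $p=2a/(a+2)$, with $p=2$ if $a=\infty$.*

(i) *The posterior is strongly consistent at every density with $\int|x|^pf_0<\infty$.*

(ii) *It is not weakly consistent at any density with $\int|x|^p\{\log(e+|x|)\}^{-1}f_0=\infty$.*

(iii) *Let $a<\infty$, and let $\Psi\ge0$ be nondecreasing with $\liminf_{x\to\infty}\Psi(x)/x^p=0$. Then weak consistency fails at some bounded density with $\int\Psi(|x|)f_0<\infty$.*

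**REMARK 1.** At a Student density, consistency holds if and only if the number of degrees of freedom exceeds $p$. At the Cauchy density, an exponential prior on $\tau$ gives consistency. A half-normal prior does not, and neither does any fixed $\xi$. A mixture of inconsistent priors can therefore be consistent. Freedman and Diaconis (1983) found the opposite phenomenon for mixtures of Dirichlet priors on the integers.

**REMARK 2.** Given $\xi$, the integral $\int\exp\{\theta^2/(4\tau^2)\}\,dP(\theta)$ has finite mean. Hence almost every $f$ drawn from the prior satisfies $\int e^{cx^2}f<\infty$ for some $c>0$. Since

$$c\int x^2f_0\le\int f_0\log(f_0/f)+\log\int e^{cx^2}f,$$

the K–L divergence is almost surely infinite when $\int x^2f_0=\infty$.

**PROOF OF THEOREM 2.** (i) By the strong law, $N_n=O(n^{1-p/10})$ and

$$U_n^{p/2}\le\sum_i|X_i|^p1\{X_i^2>\log n\}=o(n)\quad\text{a.s.}$$

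Take $t=\max(1,U_n^{1/(a+2)})$, or $t=1$ if $a=\infty$. Then $\log t=O(\log n)$, and both $U_n/t^2$ and $-\log\rho(R_t)$ are $O(1+U_n^{p/2})$. Integrating the bound of Lemma 4 over $R_t$ gives (3).

(ii) Write $x=X_n^*$. By the second Borel–Cantelli lemma, almost surely $x^p/(n\log x)\to\infty$ along a subsequence. Along it, $n\le x^2$ eventually. Inequality (10) with $S=\{0\}$, $s=x$ and $\xi\in R_1$ gives $Z_n\ge e^{-Cn\log x}$.

Let $t=x^{2/(a+2)}$, or let $t$ be an upper bound for $\tau$ if $a=\infty$. By (6),

$$\int_0^HZ_n(h)\,\mu(dh)\le e^{Cn\log n}\Big[\rho\{|m|>x/2\}+\rho\{\tau>t\}+e^{-x^2/(8(H^2+t^2))}\Big]\le e^{Cn\log x-cx^p}.$$

Thus $\Pi(h\le H\mid\mathbf X)\to0$ along the subsequence, for every $H$.

(iii) Let $k$ be an integer, to be chosen depending only on the prior. Put $\kappa_j=2^j$, choose $x_j$ with $\Psi(x_j)\le x_j^p/\kappa_j^2$, and set

$$n_j=\lceil x_j^p/\kappa_j\rceil,\qquad W_j=\kappa_j\sqrt{n_j}.$$

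Since $p<2$, we may let $x_j$ grow so fast that

$$W_j\le x_j/4,\qquad x_{j-1}\le\log n_j,\qquad\sum_j\frac{k\log(e+x_j)}{n_j}\le\frac12,\qquad n_j\sum_{l>j}\frac1{n_l}\to0 .$$

Let $f_0$ spread mass $k/n_j$ uniformly on $[x_j-W_j,x_j]$ for each $j$, and the remaining mass uniformly on $[-1,0]$. Then $f_0\le1$, and both $\Psi(|x|)$ and $\log(1+|x|)$ are $f_0$-integrable.

Fix $H$, take $n=n_j$ and drop the index $j$. With probability bounded away from zero, the following all hold:

- exactly $k$ observations fall in $[x-W,x]$, and they are more than $3H\sqrt n$ apart;
- the others, indexed by $I$, lie in $[-1,\log n]$;
- $\sum_i\log(1+|X_i|)=O(n)$.

In a tight partition the $k$ large observations are then singletons.

Let $t=(kx^2)^{1/(a+2)}$, so that $kx^2/t^2=t^a=k^{p/2}x^p$. For $h_n\le h\le H$ and large $j$, formula (5) shows that tight partitions contribute at most $Z_I(h,\xi)\omega(\xi)$ to $Z_n(h,\xi)$, where

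$$\omega(\xi)=n^k\big[1\{\tau>t\text{ or }|m|>x/4\}+e^{-t^a/16}\big].$$

Apply (8) with $d\tilde\rho=\omega\,d\rho$, and note that $n=o(x^p)$. Outside an event of vanishing probability, these terms contribute at most $\exp(-ck^{p/2}x^p)$ to $Z_n$.

Now let $S$ consist of $\lfloor x\rfloor$ and the integers in $[-1,\log n]$. For the full sample, $\Delta(S,\kappa)=O(n\log\kappa+kn)=o(x^p)$. Integrating the bound (10) over $R_{t'}$ with $t'=x^{2/(a+2)}$, and using (4), we get $Z_n\ge\exp(-Cx^p)$ for large $j$.

Neither $c$ nor $C$ depends on $k$ or $H$. Choose $k$ with $ck^{p/2}>C$. By (2) and Lemma 2, $\Pi(h\le H\mid\mathbf X)=o(1)$ at the sample sizes $n_j$, on events whose probabilities stay away from zero. □

## 5. Hierarchical mixtures: heavy-tailed hyperpriors

The main result of the paper is the following.

**THEOREM 3.** *Let $\rho$ be heavy-tailed. Let $\psi:[1,\infty)\to(0,\infty)$ be continuous with $\psi(y)/y^3$ nondecreasing, and let $\mathscr D_\psi$ be the class of densities with $\int_{|x|>e}\psi(\log|x|)f_0(x)\,dx<\infty$. The following are equivalent.*

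(i) *The posterior is strongly consistent at every $f_0\in\mathscr D_\psi$.*

(ii) *The posterior is weakly consistent at every bounded $f_0\in\mathscr D_\psi$.*

(iii) *There is a $K>0$ such that*

$$\psi(K\psi(y))\ge e^y\,\psi(y)^{1/2}\qquad\text{for all large }y.\tag{11}$$

*If* (iii) *fails, there is one bounded $f_0\in\mathscr D_\psi$ at which weak consistency fails for every hyperprior on $\xi$, even one that depends on the data.*

**REMARK 3.** Condition (11) holds for $\psi(y)=y^3\exp(y^\delta)$, for every $\delta>0$. So (i) covers every density with a finite absolute moment of some positive order. The condition fails for $\psi(y)=y^3\exp\{(\log y)^r\}$, for every $r\ge1$.

The density constructed for Theorem 3 has gaps in its support. The next result shows that smooth, monotone tails cause failure at nearly the same boundary.

**THEOREM 4.** *Suppose that $f_0(x)\ge1/\{xG(\log x)\}$ for all large $x$, where $G$ is positive and nondecreasing and*

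$$G(y^2G(y))\le e^y/y^2\qquad\text{for all large }y.$$

*Then almost surely $\sup_\xi\Pi(h\le H\mid\mathbf X,\xi)\to0$ for every $H$. In particular, no hyperprior gives weak consistency at $f_0$.*

**REMARK 4.** This applies to the density of $e^T$ when $T$ has a Student distribution, with any number of degrees of freedom.

We prove consistency first. Put $\ell=\log X_n^*$, and call $n$ *extreme* if $X_n^*>n^4$. Condition (11) enters only through the next lemma, whose proof is in the Appendix.

**LEMMA 5.** *Suppose that (11) holds and $f_0\in\mathscr D_\psi$. Almost surely, along the extreme $n$, we have $\ell^3=o(n)$, and there are sets $S_n$ of integers of modulus at most $X_n^*+1$, containing 0, with*

$$|S_n|\,\ell+\sum_{i=1}^n(d(X_i,S_n)-1)_+^2=o(n).$$

Let $E_0=\int f_0\log f_0$. For $f_0\in\mathscr D_\psi$, comparison with the Cauchy density $f_C$ shows that $E_0\in(-\infty,\infty]$. When $E_0$ is finite, the next lemma verifies the merging condition of Barron (1988).

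**LEMMA 6.** *Let $\rho$ be heavy-tailed. Under the conditions of Lemma 5, almost surely $\liminf n^{-1}\log Z_n\ge E_0$ along the extreme $n$.*

**PROOF.** Fix a real $E<E_0$, and consider $g=\phi_{h_1}*\{(1-\delta)f_0+\delta f_C\}$. For $h_1\le1$ we have $g\ge c\delta f_C$. As $h_1\to0$, $g$ tends a.e. to $(1-\delta)f_0+\delta f_C$. By Fatou's lemma we can fix $\delta$ and $h_1$ so that $\int f_0\log\{(1-\delta)^2g\}>E$.

For $h\in[h_1/2,h_1]$, the logarithm of $\delta$ times the right side of (9) is at least

$$-C_1\{\log(e+|x|)+(d(x,S)-1)_+^2\},$$

where $C_1$ depends only on $\delta$ and $h_1$. Choose $A$ so large that

$$\int_{|x|\le A}f_0\log\{(1-\delta)^2g\}-C_1\int_{|x|>A}f_0\log(e+|x|)>E.\tag{12}$$

By continuity and positivity there are finitely many intervals $B_j$ of length at most 1, weights $p_j$ of sum at most 1, and $h_2\in[h_1/2,h_1)$ such that

$$\sum_jp_j\phi_h(x-\theta_j)\ge(1-\delta)g(x)\qquad\text{for }|x|\le A,\ \theta_j\in B_j,\ h\in[h_2,h_1].$$

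Apply Lemma 3 with $q_0=0$. Use the intervals $B_j$ with weights $(1-\delta)p_j$, together with the intervals $[z,z+1]$, $z\in S_n$, with weights $\delta u_z$. By (12), Lemma 5 and the strong law, we may take $\Lambda=e^{nE}$ for large extreme $n$.

For $\xi\in R_{X_n^*}$, each of these intervals has $\alpha_\xi$-measure at least $ce^{-\ell}$, by (4). Also $\rho(R_{X_n^*})\ge e^{-C\ell}$ and $\log n\le\ell$. Hence $\log Z_n\ge nE-O(|S_n|\ell)=nE-o(n)$. □

**PROOF OF THEOREM 3, (iii) IMPLIES (i).** Since $\psi(y)\ge cy^3$, we have $N_n=O(n/\log^3n)$ a.s. Along the nonextreme $n$, Lemma 4 with $t=n^5$ gives (3), and Theorem 1 applies.

It remains to treat the extreme $n$. For these, $Z_n\ge e^{-Cn}$ by Lemma 6. Fix $\varepsilon$, take $\gamma,\eta,\beta,h_0$ as in Section 2, and call $f$ *bad* if $\|f-f_0\|\ge\varepsilon$. By (2) we may ignore $h<h_n$.

*Step 1: windows $h>h_0$.* These contribute at most $h_0^{-n}$ to $Z_n$. If $E_0=\infty$, this is negligible by Lemma 6. If $E_0<\infty$, let $g=\phi_{h_0}*f_0$. By Lemma 1, Markov's inequality and the Borel–Cantelli lemma, the bad densities eventually contribute at most

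$$e^{-\beta n}\int\prod_i\{(1-\gamma)f+\gamma g\}(X_i)\,\Pi(df)\le e^{-\beta n}n^2\prod_if_0(X_i)=e^{n(E_0-\beta+o(1))}.$$

This too is negligible by Lemma 6.

*Step 2: the hyperparameters when $h\le h_0$.* By (6), the sets $\{|m|>n\}$ and $\{|m|\le n,\ \tau<n\}$ contribute at most $\exp(Cn\log n-cn^2)$, which is negligible.

Next let $\tau>(X_n^*)^{C_2}$, and let $\xi'\in R_{X_n^*}$. Each factor $\phi_{\sigma_J}$ in (5) is at most $1/\tau$ at $\xi$ and at least $c/X_n^*$ at $\xi'$. For $C_2>1$ and large $n$, it follows that $Z_n(h,\xi)\le C(X_n^*)^{1-C_2}Z_n(h,\xi')$. Averaging over $\xi'$ gives

$$Z_n(h,\xi)\le C(X_n^*)^{1-C_2}Z_n(h)/\rho(R_{X_n^*}).$$

If the constant $C_2$ is large, this is $o(Z_n(h))$ uniformly. We may therefore assume that $|m|\le n\le\tau\le(X_n^*)^{C_2}$.

*Step 3: windows $h_n\le h\le h_0$.* Choose $A\ge1$ with $\int_{|x|>A}f_0\le\eta/8$, and let $Q$ be the law of $X_1$ given $|X_1|\le A$. Cut $[-A,A]$ into $k=O(n^{3/5})$ intervals $B_j$ with lengths between $\eta h/8$ and $\eta h/4$. We have $\|\phi_h(\cdot-\theta)-\phi_h(\cdot-\theta')\|\le|\theta-\theta'|/h$. So every density $g=\sum_jQ(B_j)\phi_h(\cdot-\theta_j)$ with $\theta_j\in B_j$ satisfies $\|g-f_0\|\le\eta$.

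By Lemma 1, we may use Lemma 3 with $q_0=1-\gamma$, $q_j=\gamma Q(B_j)$ and

$$\Lambda(P)=e^{\beta n}\,1\{f_{h,P}\text{ is bad}\}\prod_if_{h,P}(X_i).$$

For the hyperparameters left by Step 2, $\alpha_\xi(B_j)\ge e^{-C\ell}$. Hence

$$\Pi(f_{h,P}\text{ is bad}\mid\mathbf X,h,\xi)\le\exp(-\beta n+Cn^{3/5}\ell).$$

This tends to zero because $\ell=o(n^{1/3})$. □

The negative results rest on the following deterministic lemma. It compares two ranges of $h$ at the same value of $\xi$, so its conclusion does not involve the hyperprior.

**LEMMA 7.** *Fix $H\ge1$. Along a sequence of sample sizes, split the sample into a near part $I$, lying in $[-r,r]$, and a far part $I'$, at distance more than $3H\sqrt n$ from the near part. Let $S$ be a set of integers in $[-r,r]$ containing 0. The set $S$ and the numbers $r\ge1$, $s\ge H$, $L>0$ and $k>0$ may depend on $n$. Suppose that:*

(a) *$X_n^*\ge e^L$ and $\log(nr)=o(L)$;*

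(b) *every tight partition of $I$ has at least $k$ blocks, and $|S|=o(k)$;*

(c) *$\Delta_I(S,s)+|I'|\log(2ns)+\log^+Z^*=o(kL)$, where $Z^*=\int Z_I(h,(0,r))\,\mu(dh)$.*

*Then $\sup_\xi\Pi(h\le H\mid\mathbf X,\xi)\to0$.*

**PROOF.** First let $\tau\le e^{L/2}$. Put $x=\max_i|X_i-m|$. For large $n$, $x\ge(e^L-r)/2\ge e^L/3\ge n^3$. By (6),

$$\int_0^HZ_n(h,\xi)\,\mu(dh)\le\exp(Cn\log n-x/12).$$

Translate the data and the base measure by $-m$, and use (10) with the set $\{0\}$ and the scale $x$. This gives $\int Z_n(h,\xi)\mu(dh)\ge\exp(-Cn\log x)$. The ratio of the two integrals tends to zero uniformly in such $\xi$.

Now let $\tau>e^{L/2}$, and put $\lambda=\log\tau+m^2/\tau^2\ge L/2$. For large $n$ we have $\tau\ge r+H+1$. Then, for $|z|\le r+1$ and $\tau\le\sigma\le2\tau$,

$$\phi_\tau(z-m)\ge e^{-2\lambda},\qquad\phi_\sigma(z-m)\le e^{-\lambda/16}.\tag{13}$$

At the hyperparameter $(0,r)$, and for $h\le H$, each factor $\phi_{\sigma_J}$ with $J\subset I$ is at least $c/(r+H)$. Since $\log r=o(\lambda)$, every tight partition $\mathscr C$ of $I$ satisfies

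$$g_{\mathscr C}(h,\xi)\le e^{-k\lambda/20}\,g_{\mathscr C}(h,(0,r)),\qquad h\le H .$$

A tight partition of the whole sample is the union of a tight partition $\mathscr C$ of $I$ and a partition $\mathscr C'$ of $I'$. For all partitions of these two sets,

$$w(\mathscr C\cup\mathscr C')=w_0\,w(\mathscr C)\,w(\mathscr C'),\qquad w_0=(M)_{|I|}(M)_{|I'|}/(M)_n .$$

Let $\zeta=\min_{s\le h\le2s}Z_{I'}(h,\xi)$. By (7), $Z_{I'}(h,\xi)\le(2ns)^{|I'|}\zeta$ for $h_n\le h\le H$. Tight partitions with $h$ in this range therefore contribute at most

$$w_0\,\zeta\,(2ns)^{|I'|}e^{-k\lambda/20}Z^*$$

to $\int Z_n(h,\xi)\mu(dh)$. On the other hand, by (10) and (13), this integral is at least

$$w_0\,\zeta\int_s^{2s}Z_I(h,\xi)\,\mu(dh)\ge w_0\,\zeta\exp\{-C|S|\lambda-C\Delta_I(S,s)\}.$$

By (b) and (c), the ratio is at most $\exp\{-k\lambda(1/20-o(1))\}$, uniformly in $\xi$. Inequality (2) and Lemma 2 dispose of the remaining terms. □

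Condition (b) will be checked as follows.

**LEMMA 8.** *Suppose that $f_0\ge q/W$ on an interval of length $W$, that $\nu=\lfloor nq/4\rfloor\ge1$, and that $W^2/(n^2q)>32H^2$. With probability at least $1-e^{-\nu}$, every tight partition of a subsample containing all the observations in that interval has more than $\nu/8$ blocks.*

**PROOF.** Cut the interval into $\nu$ equal cells. The probability that at least half of them are empty is at most $2^\nu(1-q/2)^n\le e^{-\nu}$. Otherwise, using either the odd or the even cells, we find $\nu/4$ or more observations at mutual distances at least $W/\nu$. In any block, at most one of these is closer than $W/(2\nu)$ to the block mean. A partition with at most $\nu/8$ blocks thus has

$$V\ge W^2/(32\nu)\ge W^2/(8nq)>4H^2n.\qquad\square$$

**COMPLETION OF THE PROOF OF THEOREM 3.** Clearly (i) implies (ii). It remains to prove the last assertion, which shows that (ii) implies (iii).

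Suppose that (iii) fails. For $\kappa=\kappa_j=2^j$ there are then arbitrarily large $y=y_j$ with $\psi(\kappa^3\psi(y))<e^y\psi(y)^{1/2}$. Suppressing the index $j$, put

$$L=\kappa^2\psi(y),\qquad q=\kappa/L,\qquad n=\lceil\kappa\psi(L)\rceil,\qquad W=\kappa n/\sqrt L .$$

Since $\psi(\kappa L)\ge\kappa^3\psi(L)$, we have $n\le2\kappa^{-2}e^y\psi(y)^{1/2}$. It follows that

$$2W\le e^y,\qquad n\ge cL^3,\qquad y+\log n=O(L^{1/3}).\tag{14}$$

Choose the $y_j$ successively so large that $n_j$ increases and

$$e^{L_{j-1}}\le L_j<W_j,\qquad y_j<L_j-1,\qquad q_j+1/n_j\le2^{-j-1}/n_{j-1},$$

where $L_0=0$ and $n_0=1$. For each $j$, let $f_0$ spread mass $q$ uniformly on $[W,2W]$ and mass $1/n$ uniformly on $[e^{L-1},e^L]$. Spread the remaining mass uniformly on $[-1,0]$. Then $f_0\le1$. Also $f_0\in\mathscr D_\psi$, because $q\psi(y)+\psi(L)/n\le2/\kappa$.

Fix $H$ and take the sample size $n=n_j$. Let $r=e^y$, and let $I$ index the observations in $[-r,r]$. With probability $1-e^{-1}-o(1)$, the following all hold:

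- $X_n^*\ge e^{L-1}$ and $|I'|\le\sqrt n$;
- at most $2nq$ observations lie in $[W,2W]$;
- $\sum_i\log(1+|X_i|)=O(n)$;
- $Z^*\le e^n$, by (8);
- every tight partition of $I$ has at least $k=\lfloor nq/4\rfloor/8$ blocks, by Lemma 8, since $W^2/(n^2q)=\kappa\to\infty$.

Note that $kL$ is of exact order $\kappa n$.

Let $S$ consist of the integers in $[-1,L]$ and the multiples of $\lceil\kappa\sqrt L\rceil$ in $[W,2W]$. By (14), $|S|=O(n/L)=o(k)$. Moreover,

$$\sum_{i\in I}d(X_i,S)^2=O(n+nq\kappa^2L)=O(\kappa^3n).$$

With $s=\kappa^2$, the left side of (c) is $O(n\log\kappa)=o(kL)$. All far observations are at least $e^{L-1}$, so (14) gives the required separation, and also (a) with $L-1$ in place of $L$.

By Lemma 7, $\sup_\xi\Pi(h\le H\mid\mathbf X,\xi)=o(1)$ at the sample sizes $n_j$, on events of probability eventually above $1/2$. The posterior under any hyperprior is an average of the posteriors given $\xi$, so it is not weakly consistent. □

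**PROOF OF THEOREM 4.** Integrability of $f_0$ forces $G(y)\to\infty$. The hypothesis then gives $G(y)\le e^y/y^2$ for large $y$. Fix $H\ge1$, and put $y=\log n$ and $L=y^2G(y)-1$. We have

$$\Pr(X_1\ge e^L)\ge1/G(L+1)\ge y^2/n .$$

By the Borel–Cantelli lemma, almost surely $X_n^*\ge e^L$ for all large $n$.

Apply Lemma 8 to $[n/2,n]$, with $q=1/(2G(y))$. Here $W^2/(n^2q)=G(y)/2\to\infty$ and $\nu\ge y^2/8-1$. So its conclusion holds almost surely for all large $n$. With $k=\nu/8$ we get $k\to\infty$ and $kL\ge cn\log^2n$.

The values $|X_i|$ leave a gap of length at least $n^3/(2n+2)$ in $[n^3/2,n^3]$. Split the sample at this gap, and take $r=s=n^3$ and $S=\{0\}$. Every term on the left of (c) is $O(n\log n)$, the last one by (6). Lemma 7 now applies. □

## 6. Extensions

1. *Data-dependent base measures.* Theorem 1 and Lemma 4 hold sample by sample, so they also apply when $\xi$ is computed from the data. For example, let $m$ be the midrange and $\tau$ the range of the sample, as in Richardson and Green (1997). For a suitable $b$, eventually $\xi\in R_t$ with $t=\max(1,X_n^*)$, and $U_n/t^2\le\#\{i:X_i^2>\log n\}=o(n)$. If $f_0$ has a finite absolute moment of some positive order, then $\log t=O(\log n)$ and $N_n=O(n^{1-c})$. Thus (3) holds, and this procedure is strongly consistent.

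2. *Random precision.* The constant in Lemma 3 is bounded on compact sets of $M\in(0,\infty)$. Hence Theorem 2(i) remains true when $M$ has any prior on $(0,\infty)$, independent of $h$ and $\xi$. The same is true of consistency under a heavy-tailed hyperprior at densities with a moment of positive order: take $t$ as in item 1.

3. *What is left open.* Theorem 2 with $a<\infty$ and Theorem 3 identify the moment conditions that guarantee consistency. They do not classify every individual density, and the counterexamples suggest that a full classification must involve the spacing of the observations in the tails. We have not treated location-scale mixtures, in which an outlier can be given a wide component of its own.

## APPENDIX

**PROOF OF LEMMA 1.** Let $\eta=\varepsilon^2/400$, and choose $A$ with $\int_{|x|>A}f_0\le\eta$. For $f,g$ as in the statement, put

$$r=\min\Big\{\frac g{f+1/n},\,4\Big\}1_{[-A,A]},\qquad s=1+\frac\varepsilon4\,1\{g>f\}.$$

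Since $s\le2$, we have $gr\ge2sg-s^2(f+1/n)$ on $[-A,A]$. Since $\|g-f\|\ge\varepsilon/2$,

$$\int(2sg-s^2f)\ge1+\frac\varepsilon4\|g-f\|-\frac{\varepsilon^2}{16}\ge1+\frac{\varepsilon^2}{16}.$$

The set $\{|x|>A\}$ contributes at most $8\eta$ to this integral. Replacing $\int gr$ by $\int f_0r$ costs at most $4\eta$. Hence, for large $n$,

$$\int f_0r\ge1+\varepsilon^2/16-12\eta-8A/n\ge1+\varepsilon^2/32 .$$

Cut $[-A,A]$ into $O(n^{4/5})$ cells of length at most $n^{-4/5}$. For $x,x'$ in one cell and every $\theta$,

$$\phi_{h_n}(x'-\theta)\le(1+o(1))\,\phi_{h_n}(x-\theta)+n^{-2},$$

uniformly. This is seen by separating the cases $|x'-\theta|\le h_n\log n$ and $|x'-\theta|>h_n\log n$. The same inequality then holds for $f$ and $g$. So the oscillation of $r$ on each cell is $o(1)$, uniformly in $f$ and $g$.

As in the proof of Theorem 2 of Ghosal, Ghosh and Ramamoorthi (1999), apply Hoeffding's inequality and a union bound, here to the $2^{O(n^{4/5})}$ unions of cells. Their empirical probabilities converge uniformly to their true probabilities, almost surely. Thus eventually $n^{-1}\sum_ir(X_i)\ge1+\varepsilon^2/40$ for all $f,g$ at once.

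For $\gamma\le1/2$,

$$\log(1-\gamma+\gamma g/f)\ge\log\{1+\gamma(r-1)\}\ge\gamma(r-1)-9\gamma^2 .$$

Take $\gamma=\varepsilon^2/720$ and $\beta=\gamma\varepsilon^2/80$. □

**PROOF OF LEMMA 3.** Increase $q_0$ so that the weights sum to 1. Write

$$q_j=v_j\prod_{l<j}(1-v_l),\quad1\le j\le k,\qquad q_0=\prod_{l\le k}(1-v_l),$$

with $v_j\in[0,1]$. By Sethuraman (1994), $D_\xi$ is the law of $\tilde q_0P+\sum_{j=1}^k\tilde q_j\delta_{\theta_j}$. Here the $\tilde q_j$ are given by the same formulas with $\mathrm{Beta}(1,M)$ variables $Y_j$ in place of the $v_j$, while $\theta_j\sim\alpha_\xi$ and $P\sim D_\xi$, all independent.

Let $\delta=n^{-2}$. The event that $(1-\delta)v_j\le Y_j\le(1-\delta)v_j+\delta$ for all $j$ has probability at least $\min(\delta^M,M\delta)^k$. On it, $\tilde q_j\ge(1-\delta)^kq_j$ for $0\le j\le k$. Since $(1-\delta)^{kn}\ge1/4$, restricting the expected likelihood to this event and to $\theta_j\in B_j$ proves the lemma. □

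**PROOF OF LEMMA 4.** The supremum defining $\hat Z_n(h)$ is attained at some $\hat f=f_{h,Q}$ [Lindsay (1983)]. Differentiating the log likelihood toward $\phi_h(\cdot-X_i)$ gives $\hat f(X_i)\ge\phi_h(0)/n$, a bound also used by Jiang and Zhang (2009).

Let $T_i$ be the interval with center $X_i$ and radius $2h\sqrt{\log n}$. The part of $Q$ outside $T_i$ contributes at most $\phi_h(0)n^{-2}\le\hat f(X_i)/n$ to $\hat f(X_i)$.

Cut the line into cells of length $h/\log n$. The number $k_0$ of cells meeting some $T_i$ is at most $CN_n(\log n)^{3/2}$. For a cell $B$, put $c_{iB}=\inf_{\theta\in B}\phi_h(X_i-\theta)$ if $B$ meets $T_i$, and $c_{iB}=0$ otherwise. For $\theta\in B\cap T_i$ we have $c_{iB}\ge e^{-3/\sqrt{\log n}}\phi_h(X_i-\theta)$. Therefore

$$\prod_i\sum_BQ(B)\,c_{iB}\ge\tfrac14e^{-3n/\sqrt{\log n}}\,\hat Z_n(h).$$

Expand the left side as a sum over maps $i\mapsto B$, and group the terms by the range of the map. Some range $\{B_1,\dots,B_k\}$, with $k\le\min(n,k_0)$, carries at least a fraction $2^{-k_0}$ of the sum. So Lemma 3 applies with $q_0=0$, $q_j=Q(B_j)$ and

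$$\Lambda=2^{-k_0-2}e^{-3n/\sqrt{\log n}}\,\hat Z_n(h).$$

Because a positive term has this range, there are distinct indices $i_1,\dots,i_k$ and points $z_j\in B_j\cap T_{i_j}$. Hence $\sum_jz_j^2\le2U_n+10k\log n$. By (4),

$$-\sum_j\log\alpha_\xi(B_j)\le C\{k\log(nt)+U_n/t^2\},$$

and the lemma follows. □

**PROOF OF LEMMA 5.** By enlarging $K$, we may assume that $K\psi(1)\ge1$ and that (11) holds for all $y\ge1$. For $x\ge e$ let

$$T_n(x)=\sum_{i\le n}\psi(\log|X_i|)\,1\{|X_i|>x\}.$$

By the strong law and monotonicity in $x$, almost surely $T_n(x_n)=o(n)$ for every sequence $x_n\to\infty$. For extreme $n$ this gives $\psi(\ell)\le T_n(n)=o(n)$, and so $\ell^3=o(n)$.

Define $y$ by $K\psi(y)=\ell$. Then $y\to\infty$ and $y=O(\ell^{1/3})$. Let $S_n$ consist of:

1. the integers of modulus at most $n^{1/4}$;
2. the integer nearest to each $X_i$ with $|X_i|>e^y$;
3. for each $u=y-1,y-2,\dots$ with $u\ge1$, a grid of spacing $\psi(u)^{1/2}$ in $\{e^u<|x|\le e^{u+1}\}$, rounded to integers.

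For large $n$, these integers have modulus at most $X_n^*+1$, and

$$\sum_i(d(X_i,S_n)-1)_+^2\le T_n(n^{1/4})=o(n).$$

The first group has $O(n^{1/4})$ points. The second has at most $T_n(e^y)/\psi(y)=o(n/\ell)$ points. The grid with index $u$ has at most $C\{J(u)+1\}$ points, where $J(u)=e^u\psi(u)^{-1/2}$.

Put $J_0=\psi(\ell)/\psi(y)$ and $\omega=\psi(u)/\psi(y)$. By (11) and the monotonicity of $\psi(v)/v^2$, for $1\le u\le y$,

$$J(u)\le\frac{\psi(K\psi(u))}{\psi(u)}=\frac{\psi(\omega\ell)}{\psi(u)}\le\frac{\omega^2\psi(\ell)}{\psi(u)}=J_0\,\omega .$$

In particular $J(y)\le J_0$, so that also

$$J(u)=J(y)\,e^{u-y}\omega^{-1/2}\le J_0\,e^{u-y}\omega^{-1/2}.$$

Multiplying the first bound by the square of the second gives $J(u)\le J_0e^{2(u-y)/3}$. The third group therefore has $O(J_0+y)$ points. Since $J_0\ell=K\psi(\ell)$,

$$|S_n|\,\ell=O\big(n^{1/4}\ell+\psi(\ell)+\ell^{4/3}\big)+o(n)=o(n).\qquad\square$$

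## REFERENCES

ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

BARILETTO, N. and WALKER, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

BARRON, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, Univ. Illinois.

BARTLETT, M. S. (1957). A comment on D. V. Lindley's statistical paradox. *Biometrika* **44** 533–534.

DONNET, S., RIVOIRARD, V., ROUSSEAU, J. and SCRICCIOLO, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* **24** 231–256.

ESCOBAR, M. D. and WEST, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* **90** 577–588.

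FREEDMAN, D. and DIACONIS, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

GELMAN, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Anal.* **1** 515–534.

GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27** 143–158.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

KNESER, H. (1950). Reelle analytische Lösungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. *J. Reine Angew. Math.* **187** 56–67.

LIJOI, A., PRÜNSTER, I. and WALKER, S. G. (2005). On consistency of nonparametric normal mixtures for Bayesian density estimation. *J. Amer. Statist. Assoc.* **100** 1292–1296.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

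LO, A. Y. (1984). On a class of Bayesian nonparametric estimates I: density estimates. *Ann. Statist.* **12** 351–357.

PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

RICHARDSON, S. and GREEN, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of components (with discussion). *J. Roy. Statist. Soc. Ser. B* **59** 731–792.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

TOKDAR, S. T. (2006). Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā* **68** 90–110.

WEST, M., MÜLLER, P. and ESCOBAR, M. D. (1994). Hierarchical priors and mixture models, with applications in regression and density estimation. In *Aspects of Uncertainty* (P. R. Freeman and A. F. M. Smith, eds.) 363–386. Wiley, Chichester.

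WU, Y. and GHOSAL, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* **2** 298–331.
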